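# How Weak a Factor Can Be Found in Integrated GARCH Returns? An Exact Threshold and an Optimal Estimator in the Gaussian Double-Scaling Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ assets that follow the multivariate I-GARCH(1) (RiskMetrics) process with Gaussian residuals, decay factor $\alpha$ and cross-covariance matrix $1+\theta vv^{\mathrm T}$. The task is to find the unit vector $v$ from $T$ observations, with $\alpha$ and $\theta$ known. In the limit $N(1-\alpha)\to q\in(0,\infty)$, $N/T\to r\in[0,\infty)$, we determine the largest mean squared overlap with a uniformly random $v$ that any estimator can reach. It vanishes exactly when $\theta\le\theta_c(q,r)$, a threshold given by a linear differential equation. This threshold exceeds the value $\sqrt r$ for independent returns. It stays positive even for an infinite record, where it behaves as $\sqrt{2q}$ for small $q$ and as $\frac{3+\sqrt5}{2}\,q$ for large $q$. The optimal overlap is attained by the top eigenvector of a weighted harmonic mean of the successive exponentially weighted forecasts. The top eigenvector of the exponentially weighted estimator itself can miss the threshold by an arbitrarily large factor.

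## I. Introduction

### A. Hidden Factors Under Heteroscedasticity

#### 1. The Free Random Variables Formula and Its Reach

For Gaussian returns with the two-point function $C_{ij}A_{ab}$, Burda, Jarosz, Jurkiewicz, Nowak, Papp and Zahed [1] use free random variables to obtain the equation

$$z=rM\,N_A(rM)\,N_C(M).\tag{1}$$

Here $M=M(z)$ generates the moments of the empirical covariance matrix, and $N_A,N_C$ are the functional inverses of the corresponding generating functions of $A,C$. They apply (1) to the exponentially weighted moving average (EWMA), keeping $r=N/T$ and $\beta=T(1-\alpha)$ fixed. They also let $r\to0$ with $q=r\beta$ fixed, as in [2].

Two things are explicitly left outside their method. One is the isolated eigenvalues produced by market factors. The other is ARCH dynamics: the EWMA is motivated by the I-GARCH(1) process, but its spectrum is computed for independent returns. We ask how much any extension of the method could achieve when both are present.

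#### 2. The I-GARCH(1) Process

Let $R_0,\dots,R_{T-1}\in\mathbb R^N$ be the returns. Given the past, $R_t$ is a centered Gaussian vector with covariance $\Sigma_t$, where

$$\Sigma_0=C,\qquad \Sigma_{t+1}=\alpha\Sigma_t+(1-\alpha)R_tR_t^{\mathrm T}.\tag{2}$$

Since $\Sigma_t$ is a martingale, $\mathbb E R_tR_{t'}^{\mathrm T}=C\delta_{tt'}$. The two-point function is therefore exactly that of [1], with $A=1$. We take one factor,

$$C=1+\theta vv^{\mathrm T},\qquad |v|=1,\qquad \theta>0\text{ fixed},\tag{3}$$

and work throughout in the limit

$$N\to\infty,\qquad N(1-\alpha)\to q\in(0,\infty),\qquad N/T\to r\in[0,\infty).\tag{4}$$

#### 3. What Is Known

For independent returns, the top sample eigenvector has a positive limiting overlap with $v$ exactly when $\theta>\sqrt r$ [3–5]. No other procedure lowers this threshold [6, 7].

For large ARCH systems, Zumbach [8] discusses the limits of inference empirically. The closest rigorous work is by Ding and Zheng [9], on the mean-reverting version of (2). They give conditions under which the sample spectrum agrees with, or departs from, the independent case. They also construct a correction that restores the independent spectrum when the persistence stays bounded away from 1. In one dimension, it is known that the intercept of an explosive GARCH process cannot be estimated consistently [10]. We know of no earlier sharp limit on recovering a factor when the volatility memory is comparable to $N$.

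### B. The Aim of This Article

Put

$$\gamma=\frac q{1+q},\qquad x_+=\frac{\theta}{1+\theta},\qquad x_-=x_+e^{-\gamma/r},\tag{5}$$

with $x_-=0$ when $r=0$. Let $\psi$ solve

$$x(1-x)^2\psi''(x)=\psi(x),\qquad \psi(x_-)=x_-,\qquad \psi'(x_-)=1.\tag{6}$$

We prove that, in the model (2)–(4), a positive overlap with the factor is achievable if and only if $\theta$ exceeds the unique root $\theta_c(q,r)$ of

$$x_+-\frac{\psi(x_+)}{\psi'(x_+)}=\gamma.\tag{7}$$

We also find the best possible overlap and an estimator that reaches it.

Several ideas come from elsewhere. Spectral estimators tailored to a likelihood appear in [11], and limits of principal component analysis under structured noise are studied in [12]. The concentration of a spherical measure on one eigenvector is the condensation of the spherical spin glass [13, 14]. Controlling an extreme eigenvalue by an averaged spherical integral follows Guionnet and Husson [15]. Our optimal matrix is a matrix Kesten variable, of the kind studied in [16].

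The plan is the following.

- Section II introduces the inverse forecasts, states the main result, and proves it. The central step is an integration by parts under the posterior law of $v$. It yields both a limiting spectrum and the bound for all estimators.
- Section III treats weak feedback, an unlimited record, and the EWMA estimator.
- Section IV lists what remains open.

## II. The Best Possible Reconstruction of a Factor

### A. The Inverse Forecasts

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. Let $g=(1-\alpha)/\alpha$, so that $Ng\to q$. Define

$$Y_t=\alpha^{-t/2}R_t,\qquad S_t=1+g\sum_{j<t}Y_jY_j^{\mathrm T},\qquad Q_t=S_t^{-1}.\tag{8}$$

The matrix $\alpha^tS_t$ is the EWMA forecast started from the identity, and (2) gives $\Sigma_t=\alpha^t(S_t+\theta vv^{\mathrm T})$.

For the proof we allow the strength of the factor to vary in time:

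$$Y_t\mid\text{past}\ \sim\ \mathcal N\big(0,\ S_t+\theta_tvv^{\mathrm T}\big).\tag{9}$$

The numbers $\theta_t\ge0$ are deterministic and uniformly bounded. Our model is $\theta_t\equiv\theta$, and we call $\theta_t\equiv0$ the factor-free model.

With $\zeta_t=Q_tY_t$ and $\chi_t=Y_t^{\mathrm T}Q_tY_t$, the Sherman–Morrison formula reads

$$Q_t-Q_{t+1}=\frac{g\,\zeta_t\zeta_t^{\mathrm T}}{1+g\chi_t}\succeq0.\tag{10}$$

The vector $Q_t^{1/2}Y_t$ has squared length $\chi_t$. It is conditionally Gaussian, and its covariance is the identity plus a bounded nonnegative matrix of rank at most one. In particular $\mathbb E(\chi_t-N)^4=O(N^2)$, uniformly in $t$.

**Lemma 1.** *In the model (9), the following holds for large $N$.*

*(a) There is $c>0$, independent of $N$ and $t$, with $(\mathbb E\|Q_t\|^N)^{1/N}\le18e^{-ct/N}$.*

*(b) Given $v$, the projections of the $Y_t$ on $v^\perp$ follow the factor-free model in dimension $N-1$. Let $Q_t'$ be the matrices (8) built from them, extended by zero on $v$. Then $Q_t\succeq Q_t'$ and $\operatorname{Tr}(Q_t-Q_t')\le\|Q_t\|$.*

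*Proof.* Fix a unit vector $w$, and let $\eta_t$ be the component of $Q_t^{1/2}Y_t$ along $Q_t^{1/2}w$. By (10),

$$w^{\mathrm T}Q_{t+1}w=w^{\mathrm T}Q_tw\,\Big(1-\frac{g\eta_t^2}{1+g\chi_t}\Big).\tag{11}$$

With conditional probability at least $1/4$, we have $\eta_t^2\ge1$ and $\chi_t\le2N$. On that event the $N$-th power of the bracket is at most $e^{-Ng/(1+2Ng)}$. Hence $\mathbb E(w^{\mathrm T}Q_tw)^N\le e^{-ct}$. The norm $\|Q_t\|$ is at most twice the maximum of $w^{\mathrm T}Q_tw$ over a $1/4$-net with at most $9^N$ points. This gives (a).

The conditional covariance of the projected return is the compression of $S_t$ to $v^\perp$, which depends only on the earlier projected returns. Block inversion gives $Q_t=Q'_t+Q_tvv^{\mathrm T}Q_t/(v^{\mathrm T}Q_tv)$. This gives (b). ∎

We shall use sums $K=\sum_{t\le T}\nu_tQ_t$ with deterministic weights $\nu_t\geq0$, where $\nu_t=O(1/N)$ for $t<T$ and $\nu_T=O(1)$. Let $K'$ be the same sum of the $Q_t'$. By Lemma 1:

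- $\|K\|$ is below a constant with probability tending to one;
- $K\succeq K'$ and $\mathbb E\operatorname{Tr}(K-K')=O(1)$.

Thus the bulk spectrum of $K$ is asymptotically that of $K'$, *whose law does not depend on the $\theta_t$*.

### B. The Threshold and the Optimal Estimator (the Main Result)

For $s\in(0,1]$, let $\ell_s$ be the solution on $[x_-,x_+]$ of

$$\frac{x\ell''}{\ell'}=\frac1{1-\ell}-\frac1{1-x},\qquad \ell(x_-)=sx_-,\qquad \ell'(x_-)=s.\tag{12}$$

Lemma 3 below shows that this problem is well posed, also when $x_-=0$. Note that $\ell_1(x)=x$. Set

$$b(s)=\ell_s'(x_+),\qquad \lambda(s)=\frac{\ell_s(x_+)-\gamma}{\gamma\,b(s)},\qquad \lambda_*=\lambda(1)=\frac{x_+}\gamma-1.\tag{13}$$

Let $s_*$ be the smallest root of $\lambda(s)=\lambda_*$ in $(0,1]$, and put

$$m=1-b(s_*).$$

Finally, with $\tau_t=\min(t/N,1/r)$ and $x_t=x_+e^{-\gamma\tau_t}$, form from the data the matrix

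$$H=\frac\theta N\sum_{t<T}(1-x_t)Q_t+\frac\theta\gamma(1-x_T)Q_T.\tag{14}$$

**Theorem.** *Consider the model (2), (3) in the limit (4). Equation (7) has exactly one root $\theta_c>0$. We have $m=0$ for $\theta\le\theta_c$, and $0<m<1$ for $\theta>\theta_c$.*

*(i) If $v$ is uniform on the sphere, then every unit vector $\hat v$ computed from the returns and the parameters satisfies*

$$\limsup\ \mathbb E(\hat v^{\mathrm T}v)^2\le m.$$

*The bound for $r=0$ holds even if the entire infinite sequence of returns is observed.*

*(ii) Let $\theta>\theta_c$, and let $\hat v$ be a unit eigenvector of $H$ for its smallest eigenvalue. For every choice of $v$, that eigenvalue tends to $\lambda_*$ in probability, and*

$$\mathbb E(\hat v^{\mathrm T}v)^2\to m.$$

Some comments before the proof:

- Part (i) covers the Pearson, time-lagged and weighted estimators of [1], and every cleaning procedure applied to them.
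- The estimator in (ii) is the top eigenvector of $H^{-1}$, which is, up to normalization, a weighted harmonic mean of the successive EWMA forecasts. Its weights depend on $\theta$.
- Since $m<1$ also for $r=0$, no amount of data recovers the factor exactly.

### C. A Derivation of the Theorem

From now on $v$ is uniform on the sphere, and

$$\Pi=\mathbb E[vv^{\mathrm T}\mid Y_0,\dots,Y_{T-1}].$$

This matrix is nonnegative and has unit trace. Every estimator obeys $\mathbb E(\hat v^{\mathrm T}v)^2=\mathbb E\,\hat v^{\mathrm T}\Pi\hat v\le\mathbb E\|\Pi\|$.

#### 1. An Identity for the Posterior

Let $J=[0,1/r]$, or $J=[0,\infty)$ if $r=0$. Given a nonincreasing $C^1$ function $p:J\to[0,1)$, define

$$a(\tau)=\exp\Big(-\gamma\int_0^\tau\frac{d\tau'}{1-p}\Big),\qquad k=\frac pa,\qquad \vartheta=\frac k{1-p},\qquad \omega=-\frac{\dot p}{\gamma a}.\tag{15}$$

Call $p$ *admissible* if $k$ and $\omega$ are bounded. Directly from the definitions,

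$$\dot a=-\gamma a(1+\vartheta a),\qquad k=\frac{\vartheta}{1+\vartheta a},\qquad \dot k=\gamma(\vartheta-\omega).\tag{16}$$

**Lemma 2.** *Let $p$ be admissible, and consider the model (9) with $\theta_t=\vartheta(\tau_t)$. Put*

$$K=\frac1N\sum_{t<T}\omega(\tau_t)Q_t+\frac{k(\tau_T)}\gamma Q_T.$$

*Then*

$$\mathbb E\,\Big\|\,\Pi\Big(K+1-\frac{p(0)}\gamma\Big)-\frac1N\,\Big\|_1\to0,\tag{17}$$

*where scalars stand for multiples of the identity.*

*Proof.* Write $X\simeq X'$ if $\mathbb E\|X-X'\|\to0$.

*Step 1: two bounds.* Split the times $t<T$ into blocks $B_n=\{nN\le t<(n+1)N\}$. The increments (10) are nonnegative, so for any real numbers $c_t$,

$$\begin{aligned}
\Big\|\sum_tc_t(Q_t-Q_{t+1})\Big\|&\le\sum_n\|Q_{nN}\|\max_{t\in B_n}|c_t|,\\
\Big\|\sum_tc_tQ_t\Big\|&\le\sum_n\|Q_{nN}\|\max_{t\in B_n}\Big|\sum_{j=nN}^tc_j\Big|.
\end{aligned}\tag{18}$$

The second line uses summation by parts in each block. Suppose the maxima are uniformly bounded in $L^2$, and tend to zero in $L^2$ for each fixed $n$. Then Lemma 1(a) and the Cauchy–Schwarz inequality show that the corresponding sum is $\simeq0$.

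*Step 2: the direction of the factor.* Define

$$a_t=v^{\mathrm T}Q_tv,\qquad k_t=\frac{\theta_t}{1+\theta_ta_t},\qquad e_t=\frac{v^{\mathrm T}\zeta_t}{\sqrt{a_t(1+\theta_ta_t)}},\qquad d_t=\frac{1+g\chi_t}{Ng}-\frac1\gamma.$$

Given $v$ and the past, $e_t$ is standard Gaussian. The fourth-moment bound on $\chi_t$ shows that $\max_{B_n}|d_t|\to0$ in $L^2$, uniformly in $n$. By (10),

$$a_{t+1}-a_t=-\frac{a_t(1+\theta_ta_t)\,e_t^2}{N(\gamma^{-1}+d_t)},\qquad a_0=1,\qquad 0<a_t\le1.$$

Over a fixed number of blocks, replace $d_t$ by $0$ and then $e_t^2$ by $1$. This changes the partial sums of the right side by $o(1)$, uniformly and in probability; the second replacement uses Doob's inequality. Gronwall's lemma and (16) now give, for each $n$,

$$\max_{B_n}|a_t-a(\tau_t)|\to0,\qquad \max_{B_n}|k_t-k(\tau_t)|\to0.$$

These quantities are bounded, so the convergence holds in $L^2$. Using Lemma 1(a) for late times, we obtain in $L^1$

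$$v^{\mathrm T}Kv\to\int_J\omega a\,d\tau+\frac{p(1/r)}\gamma=\frac{p(0)}\gamma.\tag{19}$$

When $r=0$ we used $p(\infty)=0$, which follows from $p=ka$.

*Step 3: the gradient of the likelihood.* Relative to the factor-free model, the likelihood $L$ of $v$ satisfies

$$\log L=\sum_{t<T}\Big[-\frac12\log(1+\theta_tv^{\mathrm T}Q_tv)+\frac{\theta_t(v^{\mathrm T}\zeta_t)^2}{2(1+\theta_tv^{\mathrm T}Q_tv)}\Big].$$

Its Euclidean gradient is $\nabla\log L=NDv$, where by (10)

$$D=\sum_{t<T}k_t(\gamma^{-1}+d_t)(Q_t-Q_{t+1})-\frac1N\sum_{t<T}\big[\theta_t+k_t\theta_ta_t(e_t^2-1)\big]Q_t.$$

The first line of (18) lets us delete $d_t$ and replace $k_t$ by $k(\tau_t)$ in the first sum. The second line, with Doob's inequality, lets us delete the term containing $e_t^2-1$. Summation by parts then gives

$$D\simeq\frac1\gamma\Big[k(0)+\sum_{t=1}^T\big(k(\tau_t)-k(\tau_{t-1})\big)Q_t-k(\tau_T)Q_T\Big]-\frac1N\sum_{t<T}\vartheta(\tau_t)Q_t.$$

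Use $\dot k=\gamma(\vartheta-\omega)$, and bound the Riemann-sum error by (18). Together with (19), this yields

$$D\simeq\frac{p(0)}\gamma-K,\qquad \mathbb E|v^{\mathrm T}Dv|\to0.\tag{20}$$

*Step 4: integration by parts.* Fix the data and any matrix $B$. The tangent field $V=Bv-(v^{\mathrm T}Bv)v$ has divergence $\operatorname{Tr}B-Nv^{\mathrm T}Bv$ on the sphere. The posterior density is proportional to $L$, and the divergence of $LV$ integrates to zero. Hence

$$\mathbb E\big[\operatorname{tr}B-v^{\mathrm T}Bv+v^{\mathrm T}DBv-(v^{\mathrm T}Bv)(v^{\mathrm T}Dv)\ \big|\ \text{data}\big]=0.$$

For $\|B\|\le1$ it follows that

$$\Big|\operatorname{tr}B-\operatorname{Tr}\Pi\Big(K+1-\frac{p(0)}\gamma\Big)B\Big|\le\mathbb E\Big[\Big\|D+K-\frac{p(0)}\gamma\Big\|+|v^{\mathrm T}Dv|\ \Big|\ \text{data}\Big].$$

Take the supremum over $B$, then the expectation, and apply (20). ∎

#### 2. The Differential Equations

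**Lemma 3.** *Problem (12) has a unique solution. It is analytic in $s$ and satisfies $0<b(s)\le\ell_s'\le s$. Equation (7) has exactly one root $\theta_c$. There is $s_c\in(0,1]$ such that $\lambda(s)$ increases strictly from $-\infty$ on $(0,s_c]$ and decreases strictly on $[s_c,1]$. Finally, $s_c<1$ if and only if $\theta>\theta_c$.*

*Proof.* With $f=\ell'$, problem (12) means

$$\ell(x)=sx_-+\int_{x_-}^xf,\qquad f(x)=s\exp\int_{x_-}^x\frac{\ell(y)/y-1}{(1-y)(1-\ell(y))}\,dy.\tag{21}$$

The right side preserves the set of continuous functions with $0\le f\le s$. Changing $f$ to $\tilde f$ changes it by at most a constant times $\int_{x_-}^x\sup_{[x_-,y]}|f-\tilde f|\,dy$, also when $x_-=0$. Picard iteration gives existence and uniqueness. By the same estimate the derivative of this map has spectral radius zero, so the implicit function theorem gives analyticity in $s$. The integrand in (21) is nonpositive, which gives the bounds on $f$. These bounds imply $\lambda(s)\to-\infty$ as $s\to0$.

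Put $\psi_s=\partial_s\ell_s$ and $\rho_s=\partial_s\log f$. They solve the linear system

$$\psi_s'=f\rho_s,\qquad \rho_s'=\frac{\psi_s}{x(1-\ell_s)^2},\qquad \psi_s(x_-)=x_-,\qquad \rho_s(x_-)=\frac1s.\tag{22}$$

Its coefficients are positive, so $\rho_s>0$, and $\psi_s>0$ for $x>0$. At $s=1$ the system is (6).

The function $U_s=\ell_s-\psi_s/\rho_s$ therefore satisfies

$$xU_s'=F^2,\qquad F=\frac{\ell_s-U_s}{1-\ell_s},\qquad U_s(x_-)=0,\tag{23}$$

with $0\le U_s<\ell_s$ for $x>0$. Equation (7) reads $U_1(x_+)=\gamma$. Differentiating (13) gives

$$\lambda'(s)=\frac{\rho_s(x_+)}{\gamma\,b(s)}\big(\gamma-U_s(x_+)\big).\tag{24}$$

We next compare solutions of (23). In the variable $y=x/x_+$, its interval depends on neither $s$ nor $\theta$. For two solutions with $\tilde\ell>\ell$,

$$\frac{d(\tilde U-U)}{dy}=\frac{\tilde F+F}{y}\left[\frac{(1-U)(\tilde\ell-\ell)}{(1-\ell)(1-\tilde\ell)}-\frac{\tilde U-U}{1-\tilde\ell}\right].$$

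This is a linear equation for $\tilde U-U$, with bounded coefficients, a positive source and zero initial value. Hence $\tilde U>U$ at $y=1$. Consequently $U_s(x_+)$ increases strictly in $s$, and $U_1(x_+)$ increases strictly in $\theta$. Both are continuous, and they tend to zero with $s$ and $\theta$ respectively.

Lastly, suppose $U_1(x_+)\le\gamma$. Then $U_1'\ge(x-\gamma)^2/(1-x)^2$ for $\max(\gamma,e^{-\gamma/r})<x<x_+$. The integral of this bound diverges as $\theta\to\infty$, so $U_1(x_+)>\gamma$ for large $\theta$. Thus (7) has exactly one root, and (24) gives the remaining claims. ∎

If $\theta\le\theta_c$, then $s_*=s_c=1$ and $m=0$. Otherwise $s_*<s_c<1$ and $0<b(s_*)\le s_*$, so $0<m<1$. This proves the opening statements of the Theorem.

#### 3. The Bulk Spectrum of $H$

Fix $s\in(0,1]$, and take $p(\tau)=\ell_s(x)$ with $x=x_+e^{-\gamma\tau}$. By (12), the functions (15) are

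$$a=\frac{x\,\ell_s'(x)}{\theta\,b(s)(1-x)},\qquad \omega=\theta\,b(s)(1-x),\qquad k=\omega\,\frac{\ell_s(x)}{x\,\ell_s'(x)}\le\theta.$$

So $p$ is admissible. Call the resulting process *model $s$*. For $s=1$ we get $\vartheta\equiv\theta$, so model 1 is the true one.

If $r>0$, the initial condition in (12) gives $k=\omega$ at $\tau=1/r$. If $r=0$, then $Q_T\simeq0$. In both cases $K\simeq b(s)H$. Lemma 2 therefore says that, in model $s$,

$$b(s)\,\Pi\,\big(H-\lambda(s)\big)=\frac1N+\mathcal E,\qquad \mathbb E\|\mathcal E\|_1\to0.\tag{25}$$

This is the reason for choosing (12): the same function $H$ of the data appears in every model of the family.

**Lemma 4.** *In every model $s$, the empirical spectral measures of $H$ and $H'$ converge in probability to one deterministic, compactly supported measure $\mu$, independent of $s$. It is supported in $[\lambda(s_c),\infty)$, and*

$$\int\frac{d\mu(y)}{y-\lambda(s)}=b(s),\qquad 0<s\le s_c.\tag{26}$$

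*Proof.* For small $s$ we have $\lambda(s)<0$, while $H\succeq0$. Multiply (25) by $(H-\lambda(s))^{-1}$ and take the trace. This gives $\operatorname{tr}(H-\lambda(s))^{-1}\to b(s)$ in probability in model $s$. By Lemma 1 the same limit holds for $H'$, and hence for $H$ in every model.

These points $\lambda(s)$ fill a half-line, and the norms are bounded with probability tending to one. So the spectral measures converge, and (26) holds for small $s$.

In model $s_c$, multiply (25) by the spectral projector $P=\mathbf 1(H\le\lambda(s_c))$. The trace of the left side is nonpositive, so $\operatorname{tr}P\le\|\mathcal E\|_1$. This proves the claim about the support.

Both sides of (26) are now analytic on $(0,s_c)$, so they agree there. Monotone convergence covers $s=s_c$. ∎

In the language of [1], equation (26) gives the Blue's function of $H$ in parametric form: $B_H(-b(s))=\lambda(s)$.

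#### 4. The Bound for All Estimators

Work in the true model. At $s=s_*$, equation (26) becomes

$$\int\frac{d\mu(y)}{y-\lambda_*}=1-m.$$

In particular, $\mu$ has no atom at $\lambda_*$.

Choose $\delta>0$ such that $\lambda_*+\delta$ is not an atom of $\mu$, and let $P=\mathbf 1(|H-\lambda_*|>\delta)$. Multiply (25), with $s=1$, by the matrix that equals $(H-\lambda_*)^{-1}$ on the range of $P$ and zero on its kernel. Its norm is at most $1/\delta$, so in $L^1$

$$\|\Pi P\|\to0,\qquad \operatorname{Tr}\Pi(1-P)\to1-\int_{y>\lambda_*+\delta}\frac{d\mu(y)}{y-\lambda_*}.\tag{27}$$

Since $\Pi\succeq0$,

$$\|\Pi\|\le\operatorname{Tr}\Pi(1-P)+2\|\Pi P\|.$$

Letting $N\to\infty$ and then $\delta\to0$ gives $\limsup\mathbb E\|\Pi\|\le m$.

For an infinite record, fix $N$. By martingale convergence, some finite $T\ge N^2$ brings $\mathbb E\|\Pi\|$ within $1/N$ of its value for the infinite record. Apply the case $r=0$ to these $T$. Part (i) is proved.

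#### 5. The Absence of Spurious Eigenvalues

We use one published result, due to Guionnet and Maïda [14, Theorem 6], in the following form. Let $B_n$ be real symmetric $n\times n$ matrices whose spectral measures converge to $\mu$. Suppose both extreme eigenvalues have finite limits, the lower one being $\lambda_-$. Then, for $b>0$ and the uniform probability measure $dw$ on the sphere,

$$\frac2n\log\int e^{-nb\,w^{\mathrm T}B_nw/2}\,dw\to\inf_{z<\lambda_-}\Phi_b(z),\tag{28}$$

where

$$\Phi_b(z)=-bz-1-\int\log\big(b(y-z)\big)\,d\mu(y).$$

**Lemma 5.** *Let $s<s_c$ and $\delta>0$. With probability tending to one, all eigenvalues of $H'$ on $v^\perp$ exceed $\lambda(s)-\delta$.*

*Proof.* Let $n=N-1$ and $b=b(s)$, and let $p,a$ be the functions of model $s$. Let $I$ be the integral in (28) for $H'$ on $v^\perp$.

*Step 1: the mean of $I$.* We claim that

$$\limsup\frac2n\log\mathbb EI\le\Psi(s):=-\frac{p(0)}\gamma-\int_J\Big[\frac p{1-p}+\log(1-p)\Big]d\tau.\tag{29}$$

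Fix a unit vector $w\perp v$. By (11) in the factor-free model, $w^{\mathrm T}Q'_tw=\exp(-\sum_{j<t}\xi_j)$. The $\xi_j$ are independent copies of

$$\xi=\log\Big(1+\frac{g\eta^2}{1+g\chi}\Big),$$

where $\eta$ is standard Gaussian and $\chi$ is an independent chi-square variable with $d=n-1$ degrees of freedom. Thus $n\xi/\gamma\to\eta^2$ in law.

To obtain exponential moments, put $y=\chi/d$ and $\gamma'=dg/(1+dg)\to\gamma$. The inequalities $\log(1+u)\le u$ and $1-\gamma'+\gamma'y\ge y^{\gamma'}$ give

$$d\,\xi/\gamma'\le\eta^2+d\,(y-1-\log y).$$

Chernoff's bound gives $\mathbb P\big(\frac d2(y-1-\log y)>u\big)\le2e^{-u}$. Hence $n\xi/2\gamma$ has, for large $N$, bounded exponential moments of each order below 1. It follows that

$$\log\mathbb Ee^{un\xi/2\gamma}\to-\tfrac12\log(1-u),\tag{30}$$

uniformly on compact subsets of $[0,1)$. By convexity, the left side is $O(u)$ on such sets.

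Write $bH'=\sum_{t\le T}\nu_tQ_t'$. Apply the inequality $X\ge a(1+\log X-\log a)$ to $X=w^{\mathrm T}Q_t'w$, with $a=a(\tau_t)$:

$$b\,w^{\mathrm T}H'w\ge\sum_t\nu_ta(\tau_t)\big(1-\log a(\tau_t)\big)-\frac1\gamma\sum_{j<T}p_j\xi_j,\qquad p_j=\gamma\sum_{t>j}\nu_ta(\tau_t).$$

Recall that $\gamma\omega a=-\dot p$. After an integration by parts, the first sum tends to $p(0)/\gamma+\int_Jp/(1-p)\,d\tau$. Moreover $p_j-p(\tau_j)\to0$ uniformly, and $p_j=O(e^{-\gamma j/N})$. Independence of the $\xi_j$ and (30) give (29).

*Step 2: $\Psi(s)=\Phi_{b(s)}(\lambda(s))$.* Both sides tend to zero as $s\to0$, so it suffices to compare derivatives. By (26), $\lambda(s)$ is a critical point of $\Phi_{b(s)}$. The right side therefore has derivative

$$-\Big(\lambda(s)+\frac1{b(s)}\Big)b'(s)=-\frac{\ell_s(x_+)\rho_s(x_+)}\gamma.$$

For the left side, change variables from $\tau$ to $x$ and use (22):

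$$\Psi'(s)=-\frac1\gamma\Big[\psi_s(x_+)+\int_{x_-}^{x_+}\ell_s\rho_s'\,dx\Big].$$

The integrand is the derivative of $\ell_s\rho_s-\psi_s$, which vanishes at $x_-$. The two derivatives agree.

*Step 3: conclusion.* Suppose the lemma fails. By Lemma 4, (29) and Markov's inequality, we can select realizations of $H'$, along a subsequence, such that:

- the spectral measures tend to $\mu$;
- both extreme eigenvalues have finite limits, with $\lambda_-\le\lambda(s)-\delta$;
- $\limsup\frac2n\log I\le\Psi(s)$.

The function $\Phi_b$ is strictly convex, with its minimum at $\lambda(s)$. So the limit in (28) is at least $\Phi_b(\lambda(s)-\delta)>\Psi(s)$, a contradiction. ∎

#### 6. The Bound Is Attained

Let $\theta>\theta_c$, and choose $s\in(s_*,s_c)$, so that $\lambda(s)>\lambda_*$. Take any $\delta>0$ with $\lambda_*+2\delta<\lambda(s)$.

Since $H\succeq H'$, Lemma 5 and the min–max principle show that the second smallest eigenvalue of $H$ exceeds $\lambda_*+\delta$, with probability tending to one. The support of $\mu$ also lies above $\lambda_*+\delta$. Thus (27) gives $\operatorname{Tr}\Pi(1-P)\to m>0$ in $L^1$.

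With probability tending to one, therefore, $H$ has exactly one eigenvalue within $\delta$ of $\lambda_*$. It is the smallest one, and $1-P=\hat v\hat v^{\mathrm T}$. Hence

$$\mathbb E(\hat v^{\mathrm T}v)^2=\mathbb E\operatorname{Tr}\Pi(1-P)+o(1)\to m.$$

The model and the matrix $H$ are covariant under rotations, so the same limits hold for every fixed $v$. This proves (ii) and completes the proof of the Theorem. ∎

## III. Examples

### A. Weak Feedback

By (23), the threshold condition can be written as

$$\int_0^{1/r}F^2\,d\tau=1,\qquad F=\frac{x-U_1(x)}{1-x},\qquad x=x_+e^{-\gamma\tau}.$$

For $\tau>0$ we have $0<F<\theta$. At the threshold we also have $\gamma=U_1(x_+)<x_+$. Therefore

$$\theta_c(q,r)>\max(\sqrt r,\ q).\tag{31}$$

If $q\to0$ with $r>0$ fixed, then $F\to\theta$ uniformly, and $\theta_c\to\sqrt r$. The threshold for independent returns is recovered in this limit, and every $q>0$ strictly raises it.

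### B. An Unlimited Record

For $r=0$, the solution of (6) depends on no parameter. In the variable $h=x/(1-x)$, the equation becomes $h(1+h)\psi_{hh}+2h\psi_h=\psi$. Comparing Taylor coefficients gives

$$\psi=h\;{}_2F_1(\varphi^2,\varphi^{-2};2;-h),\qquad \varphi=\frac{1+\sqrt5}2.$$

Thus $\theta_c(q,0)$ is the root of

$$\frac q{1+q}=\frac\theta{1+\theta}-\frac{\theta}{(1+\theta)^2}\,\frac{{}_2F_1(\varphi^2,\varphi^{-2};2;-\theta)}{{}_2F_1(\varphi^2,\varphi^{-2};1;-\theta)}.\tag{32}$$

Its limiting forms are

$$\theta_c(q,0)\sim\sqrt{2q}\quad(q\to0),\qquad\qquad \theta_c(q,0)\sim\varphi^2q\quad(q\to\infty).\tag{33}$$

The first follows from (23), which gives $U_1(x)\sim x^2/2$ as $x\to0$.

For the second, put $V=(1-U_1)/(1-x)\ge1$. In the variable $\sigma=-\log(1-x)$, equation (23) reads

$$\frac{dV}{d\sigma}=V-\frac{(V-1)^2}x.$$

Fix a small $\varepsilon>0$. For $x$ close to 1, the right side is above a positive constant on $[1,\varphi^2-\varepsilon]$, and below a negative constant on $[\varphi^2+\varepsilon,\infty)$. Hence $V\to\varphi^2$ as $x\to1$. At the threshold $V=(1+\theta_c)/(1+q)$, and $x_+\to1$ as $q\to\infty$ by (31). This proves (33).

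Independent returns with the same two-point function would reveal a factor of any strength as $r\to0$. Under (2), a factor below the root of (32) is never found.

### C. The Top Eigenvector of the EWMA Estimator

The EWMA estimator of [1] is proportional to $\sum_{t<T}\alpha^{T-1-t}R_tR_t^{\mathrm T}$, and hence to $S_T-1$.

**Proposition.** *In the model (2)–(4), let $r>0$ and $\beta=q/r$. If $\theta\le q\beta$, the overlap of $v$ with the top eigenvector of the EWMA estimator tends to zero in probability.*

By the Theorem, $\theta_c$ cannot increase when the record is lengthened. At fixed $q$, the ratio $q\beta/\theta_c$ therefore tends to infinity with $\beta$. The gain from using (14) is unbounded.

*Proof.* For $z\in(-1,0)$, apply Lemma 2 to the constant function $p=\gamma(1+z)$. Then $K\simeq(1+z)e^{\beta/(1-qz)}Q_T$, and (17) gives $\operatorname{tr}(K-z)^{-1}\to1$.

Lemma 1 transfers this limit to the factor-free model, where $\mathbb E\operatorname{tr}S_T$ is bounded. So the factor-free matrix $S_T$ has a limiting spectral law $\nu$. Its generating function $M(Z)=\int y(Z-y)^{-1}d\nu(y)$ satisfies

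$$M(\mathsf N(z))=z,\qquad \mathsf N(z)=\frac{1+z}z\exp\frac{\beta}{1-qz}.$$

This is a free multiplicative Poisson law [17].

The function $1/\mathsf N$ is analytic and invertible near zero. So $M$ is analytic at infinity, and $\nu$ has a finite upper edge $Z_+>1$. The derivative $\mathsf N'$ has a first zero $z_e$ in $(0,1/q)$, and

$$q\beta z_e=\frac{(1-qz_e)^2}{1+z_e}<1.$$

As $Z$ decreases from $\infty$ to $Z_+$, the identity $\mathsf N(M(Z))=Z$ continues analytically as long as $M(Z)\le z_e$. Differentiating it excludes $M(Z)=z_e$. Hence $M<z_e$ on $(Z_+,\infty)$.

The process with initial matrix $C$ is $\sqrt C$ times a factor-free process. Thus $S_T-1$ has the law of $B=\sqrt CB_0\sqrt C$, where $B_0$ is its factor-free counterpart. As in [5], a rank-one inversion gives

$$v^{\mathrm T}B(Z-B)^{-1}v=\frac{(1+\theta)M_0(Z)}{1-\theta M_0(Z)},\qquad M_0(Z)=v^{\mathrm T}B_0(Z-B_0)^{-1}v.$$

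The law of $B_0$ is rotationally invariant. For nonreal $Z$, therefore, $M_0(Z)$ tends in probability to $\int(y-1)(Z+1-y)^{-1}d\nu(y)$. For real $Z>Z_+-1$, this integral lies in $[0,z_e)$.

Since $\theta z_e<1$, the limit of $v^{\mathrm T}B(Z-B)^{-1}v$ extends analytically to $(Z_+-1,\infty)$ and is real and bounded there. The limiting spectral measure of $B$ in the direction $v$ thus gives no mass to $[Z_+-1,\infty)$. The top eigenvalue of $B$ is at least that of $B_0$, which is at least $Z_+-1-o(1)$ in probability. Its eigenvector therefore has vanishing overlap with $v$. ∎

## IV. Conclusions

For one factor under I-GARCH(1) dynamics with Gaussian residuals, we have determined how far the estimation methods of [1] can be improved in their double-scaling limit. No estimator has a mean squared overlap above $m$, none has a positive one for $\theta\le\theta_c$, and one eigenvector of the explicit matrix (14) reaches the bound. The optimum is read off from a bulk Green's function, through (26), although the question concerns a single eigenvector.

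The result concerns the unconditional matrix $C$, and does not bound the accuracy of forecasts of the current matrix $\Sigma_T$. We have not treated several factors, an unknown $\theta$, or testing for the presence of a factor below $\theta_c$. The thresholds for mean-reverting GARCH and for long-memory weights also remain open. In those models $v^{\mathrm T}Q_tv$ no longer obeys the closed recursion used in Lemma 2.

## References

[1] Z. Burda, A. Jarosz, J. Jurkiewicz, M. A. Nowak, G. Papp, I. Zahed, *Applying free random variables to random matrix analysis of financial data. Part I: A Gaussian case*, arXiv:physics/0603024.

[2] S. Pafka, M. Potters, I. Kondor, *Exponential weighting and random-matrix-theory-based filtering of financial covariance matrices for portfolio optimization*, arXiv:cond-mat/0402573.

[3] J. Baik, G. Ben Arous, S. Péché, *Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices*, Ann. Probab. **33** (2005) 1643.

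[4] D. Paul, *Asymptotics of sample eigenstructure for a large dimensional spiked covariance model*, Statist. Sinica **17** (2007) 1617.

[5] F. Benaych-Georges, R. R. Nadakuditi, *The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices*, Adv. Math. **227** (2011) 494.

[6] A. Onatski, M. J. Moreira, M. Hallin, *Asymptotic power of sphericity tests for high-dimensional data*, Ann. Statist. **41** (2013) 1204.

[7] L. Miolane, *Fundamental limits of low-rank matrix estimation: the non-symmetric case*, arXiv:1702.00473.

[8] G. Zumbach, *Inference on multivariate ARCH processes with large sizes*, arXiv:0903.1531.

[9] Y. Ding, X. Zheng, *High-dimensional covariance matrices under dynamic volatility models: asymptotics and shrinkage estimation*, arXiv:2211.10203.

[10] C. Francq, J.-M. Zakoïan, *Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models*, Econometrica **80** (2012) 821.

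[11] M. Mondelli, A. Montanari, *Fundamental limits of weak recovery with applications to phase retrieval*, Found. Comput. Math. **19** (2019) 703.

[12] J. Barbier, F. Camilli, M. Mondelli, M. Sáenz, *Fundamental limits in structured principal component analysis and how to reach them*, Proc. Natl. Acad. Sci. USA **120** (2023).

[13] J. M. Kosterlitz, D. J. Thouless, R. C. Jones, *Spherical model of a spin-glass*, Phys. Rev. Lett. **36** (1976) 1217.

[14] A. Guionnet, M. Maïda, *A Fourier view on the R-transform and related asymptotics of spherical integrals*, J. Funct. Anal. **222** (2005) 435.

[15] A. Guionnet, J. Husson, *Large deviations for the largest eigenvalue of Rademacher matrices*, Ann. Probab. **48** (2020) 1436.

[16] T. Gautié, J.-P. Bouchaud, P. Le Doussal, *Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential*, J. Phys. A **54** (2021) 255201.

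[17] H. Bercovici, D. Voiculescu, *Lévy–Hinčin type theorems for multiplicative and additive free convolution*, Pacific J. Math. **153** (1992) 217.
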